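# Newton-like methods of optimal order for systems with $d$ ridge terms in each equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Sharma and Guha proposed a method that uses three function values, one Jacobian and one LU factorization, and stated that it has order five for smooth nonlinear systems. We show that its order is four in general, and we determine what these evaluations can achieve on structured systems. We consider smooth systems in which each equation is linear apart from $d$ unknown ridge functions with known, linearly independent directions. Put $P_d(m)=1$ for $m\le0$ and $P_d(m)=P_d(m-1)+P_d(m-d)$ for $m\ge1$. From $m$ function values, one Jacobian and one LU factorization we obtain local order $P_d(m)$ at a simple zero, in every dimension. For $d\ge2$ this requires a sufficiently large parameter, and a parameter-free version loses a logarithmic factor. If the dimension is large in terms of $d$ and $m$, no deterministic method without memory that uses these evaluations has a higher order on this class. With three function values the optimal order is thus eight for $d=1$, five for $d=2$ and four for $d\ge3$.

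**Keywords** Systems of nonlinear equations · Frozen Jacobian · Multipoint methods · Optimal order · Ridge functions

**Mathematics Subject Classification** 65H10 · 65Y20 · 41A05

## 1 Introduction

Let $F=(f_1,\dots,f_n)^T:D\subseteq\mathbb R^n\to\mathbb R^n$ be smooth, and let $r$ be a simple zero, so that $F(r)=0$ and $F'(r)$ is nonsingular. Newton's method
$$x^{(k+1)}=x^{(k)}-F'(x^{(k)})^{-1}F(x^{(k)})$$
obtains order two from one $F$, one $F'$ and one LU factorization. The last two items are expensive when $n$ is large. It is therefore natural to ask how much order can be gained from further values of $F$ alone.

The frozen Jacobian method of Traub [17] and Shamanskii [13] has order $m+1$ with $m$ values of $F$ and one $F'$. Sharma and Guha [14] introduced the scheme
$$
\begin{aligned}
y&=x-F'(x)^{-1}F(x),\qquad z=y-5F'(x)^{-1}F(y),\\
x^+&=y-\tfrac15F'(x)^{-1}\big(9F(y)+F(z)\big),
\end{aligned}\tag{1}
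$$
which uses three $F$ and one $F'$. Their main result [14, Theorem 2] states that it has order five for systems. Argyros and George [1] studied its local convergence in Banach spaces. The orders reported for later multi-step families, such as [15, 18], grow linearly with the number of steps. Scalar formulas have also been carried over to systems by componentwise operations [20] and by scalar weights [5]. In [5], order four is reported from two $F$ and one $F'$.

For one equation, Kung and Traub [10] reached order $2^m$ with $m$ function values and one derivative. Woźniakowski [19] proved this optimal for Hermitian information, and Colbrook [4] recently proved it optimal without that restriction. Castro Marín [3] established the upper bound $2^m$ for systems. His result does not address whether the bound is attained.

Our aim is to correct the theorem of Sharma and Guha and to replace it by a sharp one. We first show that (1) has order exactly four on a quadratic system of two equations. We then grade systems by their *width* $d$, the number of nonlinear ridge terms in each equation (Sect. 2.2), and prove the following.

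* For width one, $m$ values of $F$, one $F'$ and one factorization give order $2^m$ in every dimension. The evaluations of (1) thus give order eight. This class contains four of the five test problems of [14]. The ridge directions may be given, or they may be recovered from earlier Jacobians.
* For width $d$ with known directions, the same evaluations give the generalized Fibonacci order $P_d(m)$, provided that a parameter is large enough.
* In sufficiently high dimension, no deterministic method without memory exceeds $P_d(m)$ on this class with these evaluations. For $d\ge2$ this bound is exponentially smaller than $2^m$.

The last statement shows that a restriction on the system is unavoidable. In the sense of Sect. 2.1, no such method has order five from three $F$ and one $F'$, or order four from two $F$ and one $F'$, on all smooth systems.

Several ingredients have precedents. Modelling each equation in its own variables goes back to sparse and partitioned quasi-Newton methods [9, 12, 16]. Recurrences of Fibonacci type occur for multivariate secant methods under a general position assumption [11], and for a rank-one update without one [8]. Our choice of nodes is related to greedy selection in kernel interpolation [6]. The optimality proof follows the outline of Colbrook's scalar proof [4]: an adversary keeps the zero where certain Wronskians are large, and examples at different scales are then joined, as in [2]. The new difficulty is that Wronskians in several variables can vanish identically. We overcome it by a symmetry argument.

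Section 2 contains definitions and two lemmas. Section 3 analyzes (1) and treats width one, and Sect. 4 treats general width. Optimality and cost are studied in Sect. 5. Section 6 discusses test problems, and Sect. 7 contains concluding remarks.

## 2 Preliminary results

### 2.1 Order of convergence

A *method without memory* starts from a point $x$, evaluates $F$ or $F'$ at adaptively chosen points, and returns a point $\phi(x)$. Its rules are deterministic and otherwise arbitrary. It has *order at least* $p$ at $r$ if
$$\|\phi(x)-r\|\le C\|x-r\|^p$$
for all $x$ near $r$. The constant and the neighborhood may depend on $F$. Arithmetic is exact throughout.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. These constants never depend on $x$ or on the parameter $L$ introduced in Sect. 4.

### 2.2 Systems of width $d$

We say that $F$ has *width* $d$ if
$$f_i(x)=a_i^Tx+\sum_{j=1}^d g_{ij}(w_{ij}^Tx),\qquad 1\le i\le n,\tag{2}$$
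where, for each $i$, the matrix $W_i$ with rows $w_{i1}^T,\dots,w_{id}^T$ has rank $d$. Some of the $g_{ij}$ may vanish. A method may use the *directions* $w_{ij}$, but it does not know the $a_i$ or the $g_{ij}$. The Jacobian may be dense. Define
$$P_d(l)=1\quad(l\le0),\qquad P_d(l)=P_d(l-1)+P_d(l-d)\quad(l\ge1).\tag{3}$$

### 2.3 Sweeps with a frozen Jacobian

For $x\ne r$ near $r$, put
$$J=F'(x),\quad \varepsilon=\|F(x)\|,\quad u^*=r-x,\quad N(u)=F(x+u)-F(x)-Ju .$$
Then $\|u^*\|\asymp\varepsilon$, and one value of $N$ costs one value of $F$. The Newton correction $v_1=-J^{-1}F(x)$ satisfies $\|v_1-u^*\|\lesssim\varepsilon^2$.

Given a model $M$ of $N$, a *sweep* replaces $u$ by $-J^{-1}(F(x)+M(u))$. It needs no evaluation of $F$ and no new factorization.

**Lemma 1** *Suppose that $\|M'(u)\|\lesssim\varepsilon+\|u\|$ for $\|u\|\le1$, that $\|M(u^*)-N(u^*)\|\lesssim\varepsilon$, and that $\|v\|\lesssim\varepsilon$. For fixed $k$ and small $\varepsilon$, the result $v^+$ of $k$ sweeps from $v$ satisfies*
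$$\|v^+-u^*\|\lesssim\varepsilon^k\|v-u^*\|+\|M(u^*)-N(u^*)\|.$$

*Proof* We have $u^*=-J^{-1}(F(x)+N(u^*))$. Hence a sweep from $u=O(\varepsilon)$ produces a point of size $O(\varepsilon)$ whose error is $\lesssim\varepsilon\|u-u^*\|+\|M(u^*)-N(u^*)\|$. Apply this $k$ times. □

### 2.4 Good points for polynomials

The norm $\|p\|$ of a polynomial is the Euclidean norm of its coefficients.

**Lemma 2** *Fix an open ball and a degree bound, and let $H$ be the dimension of the corresponding space of polynomials. The ball contains sets $Z$ of any finite size $\ge H$ with the following property. For some $c>0$, every $p$ in the space satisfies $|p(z)|\ge c\|p\|$ at all but at most $H-1$ points of $Z$.*

*Proof* Choose $Z$ so that every subset of $H$ points is unisolvent. This only requires avoiding the zeros of finitely many nonzero determinants. The maximum of $|p|$ over each such subset is a norm, so it is at least $c\|p\|$. □

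We call such points *good* for $p$. If $|Z|>k(H-1)$, any $k$ polynomials have a common good point. If $p$ also involves other variables, we apply the lemma to its coefficient of largest norm. Substituting a good point then reduces $\|p\|$ by at most a constant factor.

## 3 Basic method

We begin with the error equation of (1). Put $e=x-r$ and $u\circ v=\frac12F'(r)^{-1}F''(r)(u,v)$.

**Theorem 1** *Let $F$ be of class $C^3$ near a simple zero $r$. Then the scheme (1) satisfies*
$$x^+-r=4\big[e\circ(e\circ(e\circ e))-(e\circ e)\circ(e\circ e)\big]+O(\|e\|^5).\tag{4}$$
*For $F(x)=(x_1+x_2^2,\;x_2+x_1^2)^T$, every sufficiently small starting point with $|x_2|<|x_1|/4$ generates a sequence that converges to $0$ with $\|x^{(k+1)}\|\asymp\|x^{(k)}\|^4$.*

*Proof* Let $n_0,n_1,n_2$ be the value and the first two derivatives of $J^{-1}N$ at $v_1$. They are $O(\varepsilon^2)$, $O(\varepsilon)$ and $O(1)$, respectively. Since $J^{-1}F(y)=n_0$ and $J^{-1}F(z)=-5n_0+J^{-1}N(v_1-5n_0)$, we have
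$$x^+-y=-n_0+n_1n_0-\tfrac52n_2(n_0,n_0)+O(\varepsilon^6).$$
The vector $v=r-y=O(\varepsilon^2)$ solves $v=-J^{-1}N(v_1+v)$. Repeated substitution gives
$$r-y=-n_0+n_1n_0-n_1^2n_0-\tfrac12n_2(n_0,n_0)+O(\varepsilon^5).$$
Thus $x^+-r=n_1^2n_0-2n_2(n_0,n_0)+O(\varepsilon^5)$. Up to terms of one order higher, $n_0=e\circ e$, $n_1v=-2e\circ v$ and $n_2(u,v)=2u\circ v$. This proves (4).

In the example $u\circ v=(u_2v_2,u_1v_1)^T$, and (4) becomes
$$x^+=4(x_2^3-x_1^3)(x_1,-x_2)^T+O(\|x\|^5).$$
In the cone $|x_2|\le|x_1|/2$ this gives $\|x^+\|\asymp\|x\|^4$, and the ratio $|x_2/x_1|$ changes by $O(\|x\|)$. These changes sum to $O(\|x^{(0)}\|)$, so the sequence stays in the cone. □

*Remark 1* The two terms in (4) agree when $n=1$, so the scalar result [14, Theorem 1] is unaffected. The proof of [14, Theorem 2] identifies them for systems as well, although the product $\circ$ need not be associative.

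The example has width one. We now show that much more can be obtained on this class from the same evaluations. Write $f_i(x)=a_i^Tx+g_i(w_i^Tx)$. Starting from $v_1$, carry out the following steps for $q=1,\dots,m-1$.

1. Choose $u_q$ with $\|u_q-v_q\|\le\varepsilon^{2^q}$ such that, for every $i$, the numbers $t_{il}=w_i^Tu_l$, $l\le q$, are nonzero and distinct. Only finitely many hyperplanes are excluded, and normally $u_q=v_q$. Evaluate $F(x+u_q)$.
2. Let $p_i$ be the polynomial of degree less than $q$ with $p_i(t_{il})=N_i(u_l)/t_{il}^2$ for $l\le q$. Put
$$M_i(u)=(w_i^Tu)^2\,p_i(w_i^Tu).\tag{5}$$
3. Obtain $v_{q+1}$ from $v_q$ by $2^q$ sweeps.

The new iterate is $\phi_m(x)=x+v_m$. For $m=3$ the polynomials $p_i$ are first constant and then linear.

**Theorem 2** *Let $F$ have width one and a simple zero $r$, and let each $g_i$ be of class $C^{m+1}$ near $w_i^Tr$. Then $\phi_m$ has order at least $2^m$. It uses $m$ values of $F$, one $F'$ and one LU factorization.*

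*Proof* With $t=w_i^Tu$ we have $N_i(u)=t^2\gamma_i(t)$, where
$$\gamma_i(t)=\int_0^1(1-\tau)\,g_i''(w_i^Tx+\tau t)\,d\tau .$$
The derivatives of $\gamma_i$ up to order $m-1$ are bounded near $0$, uniformly in $x$.

Suppose that $\|v_l-u^*\|\lesssim\varepsilon^{2^l}$ for $l\le q$, which holds for $q=1$. The $u_l$ satisfy the same bounds. The divided differences of $\gamma_i$ are bounded, so $p_i$ has bounded coefficients. With $t^*=w_i^Tu^*$, the interpolation error formula gives
$$|M_i(u^*)-N_i(u^*)|\lesssim|t^*|^2\prod_{l=1}^q|t^*-t_{il}|\lesssim\varepsilon^{2+2+4+\dots+2^q}=\varepsilon^{2^{q+1}}.$$
Lemma 1 yields $\|v_{q+1}-u^*\|\lesssim\varepsilon^{2^{q+1}}$, which completes the induction. □

*Remark 2* The directions need not be supplied if a little memory is allowed. Any nonzero difference $\nabla f_i(x^{(k)})-\nabla f_i(x^{(0)})$ is a multiple of $w_i$. Normalize and keep the first one that occurs, and until then use the constant model $M_i\equiv N_i(u_q)$.

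The induction above then gives $\|v_l-u^*\|\lesssim\varepsilon^{l+1}$ in every iteration, so the method converges locally. If no nonzero difference ever occurs in row $i$, then $\nabla f_i(x^{(k)})=\nabla f_i(r)$ for all $k$. In that case $\nabla N_i(u^*)=0$, and the constant model has error $O(\|u_q-u^*\|^2)$, which is all that the proof needs. Hence $\|x^{(k+1)}-r\|\lesssim\|x^{(k)}-r\|^{2^m}$ for all large $k$. For $m=3$, this version has order eight on systems of width one and receives no input beyond that of (1).

## 4 Generalized method

When $d\ge2$, a value of $f_i$ reveals only a sum of $d$ unknown terms. The nodes must separate these terms in all equations at once, so we displace them deliberately.

Fix $m$ and write $P=P_d$ and $K=P(m)$. For a parameter $L\ge1$ with $L\varepsilon\le1$, put $\delta_l=(L\varepsilon)^{P(l)}/L$. This sequence is nonincreasing, and
$$\delta_l=\varepsilon\quad(l\le0),\qquad\delta_1=L\varepsilon^2,\qquad\delta_l=L\delta_{l-1}\delta_{l-d}\quad(l\ge1).\tag{6}$$
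Fix an $n\times d$ matrix $U$ such that every $W_iU$ is nonsingular; a generic $U$ will do. The nodes will be
$$u_l=v_l+\delta_lUz_l,\qquad z_l\in Z,$$
where $Z$ is a fixed finite subset of the unit ball of $\mathbb R^d$.

To select $z_l$, we attach a small matrix $\widehat X$ to each equation $i$. Its columns are indexed by $\alpha=0$ and by the pairs $\alpha=(j,a)$, where $1\le j\le d$ and $1\le a\le K$. We call $a$ the *degree* of the column. For $t,s\in\mathbb R^d$ let $b_0(t,s)=1$ and
$$b_{ja}(t,s)=\int_{s_j}^{t_j}\tau(\tau-s_j)^{a-1}d\tau=(t_j-s_j)^a\Big(\frac{s_j}{a}+\frac{t_j-s_j}{a+1}\Big).\tag{7}$$
Let $\hat s$ be the vector $W_iv_1$ with all entries of modulus less than $\delta_1/\sqrt L$ replaced by zero. We call the corresponding indices $j$ *discarded*. The rows of $\widehat X$ are
$$\widehat X_{0\alpha}=b_\alpha(0,\hat s),\qquad\widehat X_{l\alpha}=b_\alpha(W_iu_l,W_iv_l)\quad(l\ge1).$$

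Once $v_q$ and the earlier rows are known, each minor whose last row is row $q$ is a polynomial in $z_q$ of degree at most $K+1$. The $n$ equations give $O(n)$ such polynomials. By Lemma 2 we can fix $Z$, with $O(n)$ points, so that they always have a common good point.

Starting from $v_1$, carry out the following steps for $q=1,\dots,m-1$.

1. Choose $z_q\in Z$ to maximize the least value of $|p(z_q)|/\|p\|$ over the nonzero polynomials $p$ just described. Evaluate $F(x+u_q)$.
2. For each $i$, let $M_i(u)=\sum_{j=1}^d\sum_{a=1}^Kc_{ja}(w_{ij}^Tu)^{a+1}$, where $c$ minimizes
$$\varepsilon^{2K+4}\|c\|^2+\sum_{l=1}^q\big(M_i(u_l)-N_i(u_l)\big)^2.\tag{8}$$
3. Obtain $v_{q+1}$ from $v_q$ by $P(q+1)-P(q)$ sweeps.

The new iterate is $\phi_{d,m}(x)=x+v_m$. The method uses $m$ values of $F$, one $F'$ and one LU factorization of size $n$. The problems (8) have size independent of $n$. The analysis rests on the following estimate.

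**Lemma 3** *Let $1\le q<m$, and suppose that $\|v_l-u^*\|\lesssim\delta_l/L$ for $l\le q$. Let $W=W_i$, and let $p(t)=\sum_{j,a}c_{ja}t_j^{a+1}$ satisfy $\|c\|\lesssim1$ and $|p(Wu_l)|\lesssim\varepsilon^{K+2}$ for $1\le l\le q$. If $L$ is sufficiently large and $L\varepsilon$ is sufficiently small, then $|p(Wu^*)|\lesssim\delta_{q+1}/L$.*

*Proof* Put $s=Wu^*$ and $\rho=\max_j|s_j|=|s_{j^*}|$, so that $\rho\lesssim\varepsilon$. Expanding the polynomials $t_j^{-1}\partial_jp$ about $s_j$ gives
$$p=\sum_\alpha\gamma_\alpha b_\alpha(\cdot,s),\qquad\gamma_0=p(s),\qquad|\gamma_{ja}|\lesssim1.$$
Let $u_0=0$ and $X_{l\alpha}=b_\alpha(Wu_l,s)$. Define weights
$$E_{l0}=1,\qquad E_{0,ja}=|s_j|^{a+1},\qquad E_{l,ja}=\delta_l^a(|s_j|+\delta_l)\quad(l\ge1).$$
By (7) and the hypothesis on $v_l$,
$$|X_{l\alpha}|\lesssim E_{l\alpha},\qquad|X_{l\alpha}-\widehat X_{l\alpha}|\lesssim E_{l\alpha}/\sqrt L.\tag{9}$$
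The only exceptions to the second bound are the entries of row $0$ with discarded $j$, where $\widehat X$ vanishes. The other entries of row $0$ satisfy $|\widehat X_{0\alpha}|\asymp E_{0\alpha}$.

Let $R=\{0,1,\dots,q\}$ if $d$ divides $q$ and $\rho\ge\delta_1$. Otherwise let $R=\{1,\dots,q\}$. An *assignment* is an injective map $\pi$ from $R$ to the columns, and its weight is $E(\pi)=\prod_{l\in R}E_{l,\pi(l)}$. Let $T>0$ be the largest weight of an assignment that uses column $0$. Let $S$ be the set of columns used by one such maximizing assignment.

*Step 1: $|\det X_{R,S}|\gtrsim T$.* For $|\lambda|+|\mu|=1$, consider the polynomials $1$ and $\xi_j^a(\lambda/a+\mu\xi_j/(a+1))$, where $(\lambda,\mu)$ may depend on $j$. They are linearly independent, because the nonconstant ones have derivatives $\xi_j^{a-1}(\lambda+\mu\xi_j)$. By compactness they are uniformly independent. Taking $\xi=WUz_l$, we see that the functions $\widehat X_{l\alpha}/E_{l\alpha}$ of $z_l$ are uniformly independent.

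Expand a minor of $\widehat X$ along its last row $l\ge1$. Its norm as a polynomial in $z_l$ is then $\gtrsim E_{l\alpha}$ times the modulus of the corresponding cofactor, for each of its columns $\alpha$. Since $z_l$ is good, the same bound holds for its value. Induction on the rows gives
$$|\det\widehat X_{R,S}|\gtrsim E(\pi)\tag{10}$$
for every assignment $\pi$ onto $S$ that does not send row $0$ to a discarded column.

Now suppose that $0\in R$, that $\pi$ uses column $0$, and that $\pi(0)=(j,a)$ with $j$ discarded. Then $|s_j|\lesssim\rho/\sqrt L$. If $s_j=0$, then $E(\pi)=0$. Otherwise send row $0$ to $(j^*,a)$, and send the row that held this column, if there is one, to $(j,a)$. Since $\delta_l\le\rho$ for $l\ge1$, the weight is multiplied by at least
$$\Big(\frac{\rho}{|s_j|}\Big)^{a+1}\frac{|s_j|}{2\rho}\gtrsim\sqrt L .$$
So all such assignments have weight $\lesssim T/\sqrt L$.

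For large $L$, the maximizing assignment therefore satisfies (10). Together with (9), we also obtain $|\det X_{R,S}-\det\widehat X_{R,S}|\lesssim T/\sqrt L$. This proves Step 1.

*Step 2: every assignment $\pi$ that avoids column $0$ has $E(\pi)\lesssim T\delta_{q+1}/L$.* Put $k=\lceil q/d\rceil$ and $\Pi=\delta_q\delta_{q-d}\cdots\delta_{q-(k-1)d}$. By (6), $\delta_{q+1}=L^k\Pi\,\delta_{q+1-kd}$. Hence
$$\delta_1\Pi\le\delta_{q+1}/L,\qquad\text{and}\qquad\varepsilon\Pi\le\delta_{q+1}/L\ \text{ if }d\nmid q.\tag{11}$$

For $l\ge1$ let $a_l$ be the degree of $\pi(l)$, and let $\bar a=\max_{l\ge1}a_l$. Then $\bar a\ge k$. Form a chain $q=l_1>\dots>l_h\ge1$, in which $l_{e+1}$ is the largest $l<l_e$ with $a_l>a_{l_e}$, ending when $a_{l_h}=\bar a$. Define $\pi'$ by sending $l_1$ to column $0$ and each $l_{e+1}$ to $\pi(l_e)$, and leaving the other rows unchanged.

For $l>l'\ge1$ we have $E_{l,ja}/E_{l',ja}\le(\delta_l/\delta_{l'})^a$. Therefore
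$$\frac{E(\pi)}{E(\pi')}=E_{l_h,\pi(l_h)}\prod_{e<h}\frac{E_{l_e,\pi(l_e)}}{E_{l_{e+1},\pi(l_e)}}\le(\rho+\delta_1)\prod_{b=1}^{\bar a}\delta_{\lambda(b)},\tag{12}$$
where $\lambda(b)$ is the largest $l$ with $a_l\ge b$. Only $(b-1)d$ columns $(j,a)$ have degree less than $b$, so $\lambda(b)\ge q-(b-1)d$. Thus the right side of (12) is at most $(\rho+\delta_1)\Pi$, with a further factor $\delta_1$ if $\bar a>k$. Since $E(\pi')\le T$, the claim follows from (11) if $d\nmid q$, if $\rho<\delta_1$, or if $\bar a>k$.

In the remaining case $q=kd$, $0\in R$ and $\bar a=k$. The rows $1,\dots,q$ occupy all columns $(j,a)$ with $a\le k$, so $E_{0,\pi(0)}\le\rho^{k+2}$. The row that holds $(j^*,k)$ has index at most $l_h$. If it is not $l_h$, append it to the chain; the bound (12) is unchanged. Now $\pi'$ leaves $(j^*,k)$ free, and we move row $0$ there, where its weight is $\rho^{k+1}$. It follows that
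$$E(\pi)\le\rho(\rho+\delta_1)\Pi\,T\lesssim\varepsilon^2\Pi\,T\le\delta_1\Pi\,T,$$
and (11) applies again.

*Step 3.* Solve the equations
$$\sum_{\alpha\in S}X_{l\alpha}\gamma_\alpha=p(Wu_l)-\sum_{\alpha\notin S}X_{l\alpha}\gamma_\alpha,\qquad l\in R,$$
for $\gamma_0$ by Cramer's rule, noting that $p(Wu_0)=0$. The cofactors of column $0$ are $\lesssim T$. By Step 2, replacing column $0$ by a column $\alpha\notin S$ gives a determinant $\lesssim T\delta_{q+1}/L$. Step 1 now gives $|\gamma_0|\lesssim\varepsilon^{K+2}+\delta_{q+1}/L$. Finally, $\varepsilon^{K+2}\le\varepsilon^{P(q+1)}\le\delta_{q+1}/L$. □

**Theorem 3** *Let $F$ have width $d$ with known directions and a simple zero $r$. Let $K=P_d(m)$, and let each $g_{ij}$ be of class $C^{K+2}$ near $w_{ij}^Tr$. There are positive constants $L_0,c,C$ such that*
$$\|\phi_{d,m}(x)-r\|\le CL^{K-2}\|x-r\|^{K}\qquad\text{whenever }L\ge L_0\text{ and }L\|x-r\|\le c.$$
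*Thus every fixed $L\ge L_0$ gives order at least $P_d(m)$. The parameter-free choice $L=\log(1/\varepsilon)$ gives order at least $p$ for every $p<P_d(m)$.*

*Proof* We show by induction that $\|v_q-u^*\|\lesssim\delta_q/L$. This holds for $q=1$. Suppose that it holds up to $q$, so that all nodes chosen so far are $O(\varepsilon)$.

The Taylor polynomial $N_i^\circ$ of $N_i$ of degree $K+1$ has the form allowed for $M_i$. Its coefficients are bounded, and $|N_i-N_i^\circ|\lesssim\varepsilon^{K+2}$ at the nodes and at $u^*$. The minimum of (8) is therefore $\lesssim\varepsilon^{2K+4}$. It follows that $M_i$ has bounded coefficients and residuals $\lesssim\varepsilon^{K+2}$.

Lemma 3, applied to $M_i-N_i^\circ$, gives $\|M(u^*)-N(u^*)\|\lesssim\delta_{q+1}/L$. Since $\varepsilon^{P(q+1)-P(q)}\delta_q\le\delta_{q+1}$, Lemma 1 completes the induction. For $q=m$ we obtain the bound $\delta_m/L=L^{K-2}\varepsilon^K$. □

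For $d=2$ and $m=3$ the order is five. In this case there is a simpler scheme, and the nonlinear part need not be a sum.

**Theorem 4** *Let $f_i(x)=a_i^Tx+g_i(W_ix)$, where each $W_i$ is a known $2\times n$ matrix of rank two and each $g_i$ is any $C^3$ function of two variables. At a simple zero, the scheme below has order at least five for every sufficiently large fixed $L$. It uses three $F$, one $F'$ and one LU factorization of size $n$.*

*Proof* By Lemma 2, choose $z$ in a fixed finite set so that $|\det(W_iv_1,W_iUz)|\gtrsim\|W_iv_1\|$ for all $i$. Put
$$u_1=v_1+\delta_1Uz,\qquad u_2=-J^{-1}(F(x)+N(u_1)).$$
Then $\|u_2-u^*\|\lesssim\varepsilon\delta_1$. Fix $i$, and write $t_l=W_iu_l$ and $N_i(u)=h(W_iu)$. If $\|W_iv_1\|<\delta_1$, put $c_i=0$. Otherwise define $c_i\in\mathbb R^2$ by
$$c_i^Tt_2=2h(t_2),\qquad c_i^T(t_1-t_2)=h(t_1)-h(t_2).\tag{13}$$
Make two sweeps from $u_2$ with the model $M_i(u)=N_i(u_2)+c_i^TW_i(u-u_2)$, and add the result to $x$.

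We claim that $\|c_i-\nabla h(t_2)\|\lesssim\delta_1$. In the first case this follows from $\nabla h(0)=0$. In the second case,
$$t_2=W_iv_1+O(\delta_1/L),\qquad t_1-t_2=\delta_1\big(W_iUz+O(1/L)\big).$$
For large $L$ these two vectors are uniformly transversal, and $\|t_1-t_2\|\asymp\delta_1$. The gradient $\nabla h(t_2)$ satisfies (13) up to errors $O(\|t_2\|^3)$ and $O(\delta_1^2)$, the first by Euler's identity for the quadratic part of $h$. This proves the claim.

Hence $\|M(u^*)-N(u^*)\|\lesssim\varepsilon\delta_1^2$. By Lemma 1, the final error is $\lesssim\varepsilon^3\delta_1+\varepsilon\delta_1^2\lesssim L^2\varepsilon^5$. □

## 5 Computational efficiency

### 5.1 Optimality of the order

We now prove that the order in Theorem 3 cannot be raised, wherever and in whatever sequence the evaluations are made. Put
$$\nu=m+d,\qquad\kappa(q)=\sum_{j=0}^{q-1}\lceil j/d\rceil .$$
In this subsection $W$ is a $d\times d$ matrix with rows $w_j^T$, and $y\in\mathbb R^d$. Let $\mathcal P_W$ be the space of functions $\sum_jp_j(w_j^Ty)$ with $\deg p_j\le\nu$. All polynomials below have degrees bounded in terms of $d$ and $m$.

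**Lemma 4** *Let $\Delta(W;z_1,\dots,z_q)$, $q\ge1$, be a polynomial of bounded degree that is invariant under permutations of the rows of $W$. Suppose that, for each nonsingular $W$, it equals $\det[p_a(z_b)]_{a,b=1}^q$ for some $p_1,\dots,p_q\in\mathcal P_W$. Then*
$$\Delta(W;\zeta+\theta z_1,\dots,\zeta+\theta z_q)=\theta^{\kappa(q)}\,\Omega(W,\zeta,z)+\text{higher powers of }\theta,$$
*and $\|\Omega\|\gtrsim\|\Delta\|$.*

*Proof* Regard $p=(p_1,\dots,p_q)^T$ as a function of $t=Wy$. Its mixed derivatives vanish, so its Taylor expansion contains only $p$ and the derivatives $\partial_j^ap$. Call these vectors *jets*, and let $\mathcal J_k$ be the family of the $1+kd$ jets of order at most $k$.

By the Cauchy–Binet formula, $\Delta(W;\zeta+\theta z)$ is a sum over sets of $q$ jets. Each term is the product of three factors: the determinant of these jets at $W\zeta$, the power of $\theta$ given by their total order, and an alternating polynomial in $z$. The alternating polynomials are linearly independent, and the total order is at least $\kappa(q)$. This gives the expansion. It also shows that the jet determinants are determined by $\Delta$ and are rational in $(W,t)$.

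Suppose that $\Delta\ne0$. Fix a nonsingular $W$ such that every jet determinant that is nonzero as a function of $(W,t)$ remains nonzero as a function of $t$. Consider linear dependence over the field $\mathbb R(t)$. The jets have rank $q$, and a set of jets is independent exactly when it extends to $q$ jets with nonzero determinant. By the symmetry of $\Delta$ and the choice of $W$, the rank of a set of jets is unchanged when the indices $j$ are permuted.

Let $k\ge1$ be the least integer for which $\mathcal J_k$ is dependent. A dependence relation contains some $\partial_j^kp$ with a nonzero coefficient. Differentiate it with respect to $t_j$. Since mixed derivatives vanish, $\partial_j^{k+1}p$ lies in the span of $\mathcal J_k$. By symmetry this holds for every $j$.

The span of $\mathcal J_k$ is therefore closed under differentiation, so it has dimension $q$. Extend $\mathcal J_{k-1}$ to a basis inside $\mathcal J_k$. This basis has total order $\kappa(q)$, and hence $\Omega\ne0$.

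Finally, the polynomials that satisfy the hypotheses form a closed cone, because the decomposable vectors in $\bigwedge^q\mathcal P_W$ do. The map $\Delta\mapsto\Omega$ is linear, so compactness gives $\|\Omega\|\gtrsim\|\Delta\|$. □

Fix a closed ball $\mathcal W$ of nonsingular matrices whose entries $w_{11},\dots,w_{d1}$ in the first column are distinct. Let $\psi(W,y)$ be the row vector with entries
$$\sum_{j=1}^dw_{j1}^{\,b}\,(w_j^Ty)^a,\qquad0\le b<d,\quad0\le a\le\nu .$$
These entries are invariant under permutations of the rows of $W$. For $W\in\mathcal W$ they span $\mathcal P_W$, by Vandermonde's determinant, and $\dim\mathcal P_W=1+d\nu$.

Let $\ell_1,\ell_2,\dots$ be linear functionals acting in $y$, and let $\mathcal B=\mathcal B(c,\rho)$ be a ball. Form the matrix with rows
$$\ell_1\psi,\ \dots,\ \ell_k\psi,\ \psi(W,c+\rho z_1),\ \dots,\ \psi(W,c+\rho z_q),\qquad k+q\le\nu+1.$$
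Let $V_k(q,\mathcal B)$ be the largest norm of its minors of size $k+q$, viewed as polynomials in $(W,z)$. Column operations show that these minors satisfy the hypotheses of Lemma 4 when $q\ge1$.

Call the list $\ell_1,\dots,\ell_k$ *independent* if $V_k(0,\mathcal B)>0$, with $V_0(0,\mathcal B)=1$. For such a list all $V_k(q,\mathcal B)$ are positive, and we define
$$\sigma_j(k,\mathcal B)=V_k(j+1,\mathcal B)/V_k(j,\mathcal B),\qquad0\le j\le\nu-k.$$

**Lemma 5** *The following statements hold for independent lists, with constants that do not depend on the functionals or on $\mathcal B=\mathcal B(c,\rho)$.*

*(i) $\sigma_j(0,\mathcal B(0,\rho))\asymp\rho^{\lceil j/d\rceil}$ for $\rho\le1$.*

*(ii) $\sigma_j(k+1,\mathcal B)\gtrsim\sigma_{j+1}(k,\mathcal B)$.*

*(iii) If $\|\zeta\|\le1$ and $\zeta$ is good for a certain list of at most $\nu+1$ polynomials, then*
$$\sigma_j\big(k,\mathcal B(c+\rho\zeta,\theta\rho)\big)\asymp\theta^{\lceil j/d\rceil}\sigma_j(k,\mathcal B)\qquad(0<\theta\le1).$$

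*(iv) Suppose that $\zeta$ is good for a certain polynomial, and that $W\in\mathcal W$ is then good for another. Then the rows $\ell_1\psi,\dots,\ell_k\psi$ are independent at $W$, and they annihilate a unit vector $\gamma$ with $|\psi(W,c+\rho\zeta)\gamma|\gtrsim\sigma_0(k,\mathcal B)$.*

*Proof* (i) Every minor is $O(\rho^{\kappa(q)})$ by Lemma 4. For a fixed $W\in\mathcal W$, a fixed linear combination of the minors is the determinant formed from $q$ monomials of lowest degree among $1,(w_j^Ty)^a$. This determinant is nonzero and homogeneous of degree $\kappa(q)$. Hence $V_0(q,\mathcal B(0,\rho))\asymp\rho^{\kappa(q)}$.

(ii) Fix $W\in\mathcal W$ that is good for the four largest minors involved. Let $\Gamma_k$ send a vector $\gamma$ in the common kernel of the first $k$ rows to the function $z\mapsto\psi(W,c+\rho z)\gamma$ in $L^2$ of the unit ball.

The sum of the squared minors is the Gram determinant of all the rows. It factors into the Gram determinant of the first $k$ rows and that of the other rows projected onto the kernel. The integral of the second factor over $z_1,\dots,z_q$ is $q!$ times the $q$th elementary symmetric function of the squared singular values of $\Gamma_k$. This is comparable to the squared product of the $q$ largest singular values.

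Thus $\sigma_{j+1}(k,\mathcal B)$ is comparable to the $(j+2)$th singular value of $\Gamma_k$, and $\sigma_j(k+1,\mathcal B)$ to the $(j+1)$th singular value of $\Gamma_{k+1}$. Since $\Gamma_{k+1}$ is the restriction of $\Gamma_k$ to a hyperplane, the claim follows by interlacing.

(iii) For each $q\ge1$, apply Lemma 4 to the largest minor and require $\zeta$ to be good for its $\Omega$. Different powers of $\theta$ carry different degrees in $z$, so they cannot cancel. Hence the new $V_k(q,\cdot)$ is $\gtrsim\theta^{\kappa(q)}V_k(q,\mathcal B)$. The reverse bound follows from the expansion in Lemma 4, applied to every minor. Now take quotients.

(iv) Take $\zeta$, and then $W$, good for the largest minor with $q=1$. The $k+1$ rows then span a volume $\gtrsim V_k(1,\mathcal B)$, while the first $k$ span a volume $\lesssim V_k(0,\mathcal B)$. Let $\gamma$ be the normalized component of the last row orthogonal to the others. □

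We next fix the test systems. Let $H$ be as in Lemma 2 for the polynomials in $W$ used above, and let
$$n\ge n_0:=d+(1+d\nu)H.$$
Choose $\{W_1,\dots,W_n\}\subset\mathcal W$ by that lemma. Choose a nonsingular $n\times n$ matrix $A$ such that the matrix $B$ of the first $d$ rows of $A^{-1}$ has all its $d\times d$ minors nonzero. Writing $y$ for the first $d$ coordinates of $x$, consider
$$F(x)=Ax+G(y),\qquad G_i(y)=\sum_{j=1}^dg_{ij}(w_{ij}^Ty),\qquad\sup\|BG'\|<\tfrac12,\tag{14}$$
where the $g_{ij}\in C^\infty(\mathbb R)$ have bounded derivatives. These systems have width $d$. Each has a unique zero, given by $y+BG(y)=0$ and $x=-A^{-1}G(y)$, and this zero is simple.

Fix a method $\phi$ without memory that uses at most $m$ values of $F$ and one $F'$, and extend its rules arbitrarily where they are undefined. A value of $F$ is determined by one point evaluation of $G$. A value of $F'$ is determined by $d$ partial derivatives of $G$. We may therefore suppose that the method makes $\nu$ adaptive *observations* $(\ell_kG_i)_{i=1}^n$, where each $\ell_k$ is a value or a first partial derivative at some *node* in $\mathbb R^d$.

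**Lemma 6** *Take a system (14) with zero $r^0$, and let $y_0$ be the first $d$ coordinates of $r^0$. Let $R,\eta>0$ and $s\ge1$. There is $c>0$ with the following property for every $x$ and all sufficiently small $\varepsilon>0$.*

*One can add to each $g_{ij}$ a smooth function of $C^s$ norm at most $\eta$, supported within distance $R$ of $w_{ij}^Ty_0$, so that the new system has the form (14) and its zero $r$ satisfies*
$$\|r-r^0\|\le\varepsilon/4,\qquad\|\phi(x)-r\|\ge c\,\varepsilon^{P_d(m)}.$$
*Moreover, $w_{ij}^T(y-y_*)\ne0$ for all $i,j$ and all nodes $y$ used from $x$, where $y_*$ denotes the first $d$ coordinates of $r$.*

*Proof* Center the polynomials $\psi$ at $y_0$. For a small constant $\tau$, to be fixed below, put
$$\rho_0=\tau\varepsilon,\qquad\rho_k=\tau\rho_{k-1}\rho_{k-1-d}\rho_{k-1-2d}\cdots,$$
where the product runs over nonnegative indices. The exponent $a_k$ of $\varepsilon$ in $\rho_k$ is $1$ for $k\le d$, and $a_k=a_{k-1}+a_{k-d}$ for $k>d$. Hence $a_\nu=P_d(m)$.

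We modify the system in stages $k=0,\dots,\nu$. At the start of stage $k$, the first $k$ answers are those of the current system, and the first $d$ coordinates of its zero are $y_k$. With $\mathcal B_k=\mathcal B(y_k,\rho_k)$, we maintain
$$\sigma_j(k,\mathcal B_k)\gtrsim\rho_0^{\lceil(j+k)/d\rceil}\prod_{l=1}^k\Big(\frac{\rho_l}{\rho_{l-1}}\Big)^{\lceil(j+k-l)/d\rceil},\qquad0\le j\le\nu-k,\tag{15}$$
with constants independent of $\tau$ and $\varepsilon$. For $k=0$ this is Lemma 5(i). For $j=0$, collecting the powers of each $\rho_l$ gives $\sigma_0(k,\mathcal B_k)\gtrsim\rho_k/\tau$.

*Choice of the next zero.* If $k<\nu$, the first $k$ answers determine $\ell_{k+1}$. Should the enlarged list be dependent, we replace $\ell_{k+1}$ in the list by a point evaluation that keeps it independent. Nothing is lost: wherever the first $k$ rows are independent, the omitted row is a combination of them.

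Choose $\zeta$ in the unit ball that is good for Lemma 5(iv), applied to $(k,\mathcal B_k)$, and for Lemma 5(iii), applied to $(k+1,\mathcal B_k)$. Put $y_{k+1}=y_k+\rho_k\zeta$. Parts (ii) and (iii) of that lemma give (15) for $k+1$.

If $k=\nu$, the answers determine $\phi(x)$. We again put $y_{\nu+1}=y_\nu+\rho_\nu\zeta$, with $\zeta$ good for part (iv). We also require $\zeta$ to be good for the affine polynomials $(y_{\nu+1})_1-\phi(x)_1$ and $w_{ij}^T(y-y_{\nu+1})$, where $y$ runs over the nodes. The first then has modulus $\gtrsim\rho_\nu$, and the others are nonzero.

*Moving the zero.* Since $n\ge n_0$, there are $d$ indices $i$ for which $W_i$ is good for part (iv) and for all the linear polynomials $W\mapsto w_j^T(y-y_0)$, where $y$ runs over the first $k$ nodes. For these $i$ and $y$, and a constant $c_0\in(0,1)$,
$$c_0\|y-y_0\|\le|w_{ij}^T(y-y_0)|\le\|y-y_0\|/c_0 .$$
For each such $i$, part (iv) gives a function $\sum_jp_{ij}(w_{ij}^T(y-y_0))$ with bounded coefficients. It is annihilated by the first $k$ observations, and its modulus at $y_{k+1}$ is $\gtrsim\rho_k/\tau$.

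We now localize these functions. The intervals $[c_0R'/2,\,R'/c_0]$ with $R'=R(c_0^2/4)^e$, $0\le e\le\nu$, are disjoint. So one of them contains none of the distances $\|y-y_0\|$ of the first $k$ nodes. For this $R'$, replace $p_{ij}(t)$ by $\chi(t/R')p_{ij}(t)$, where $\chi$ is a fixed smooth function equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$.

Near each of those nodes, the $d$ cutoffs in equation $i$ are either all one or all zero. The observations therefore still annihilate the function. For small $\varepsilon$, its value at $y_{k+1}$ is unchanged.

The current system has $\|y_{k+1}+BG(y_{k+1})\|\lesssim\rho_k$, and the $d$ selected columns of $B$ are independent. Adding multiples of size $O(\tau)$ of our $d$ functions to the corresponding $G_i$ therefore makes this residual zero. The first $k$ answers are preserved, and the zero in $\mathbb R^n$ moves by $O(\rho_k)$.

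After stage $\nu$, the total change has $C^s$ norm $O(\tau)$ and the zero has moved by $O(\tau\varepsilon)$. These constants may depend on $R$, $s$ and the initial system, but not on $\varepsilon$. A sufficiently small $\tau$ thus preserves (14) and gives the required upper bounds. The final error is $\gtrsim\rho_\nu$, which is a fixed multiple of $\varepsilon^{P_d(m)}$. □

**Theorem 5** *Let $d,m\ge1$ and $n\ge n_0(d,m)$, and fix the directions as above. Let $\phi$ be any deterministic method without memory that uses at most $m$ values of $F$ and one $F'$; it may know the directions. Then there are a $C^\infty$ system of width $d$ with these directions, a simple zero $r$, and points $x_s\to r$, $x_s\ne r$, such that*
$$\|\phi(x_s)-r\|\ge\|x_s-r\|^{P_d(m)+1/s},\qquad s=1,2,\dots$$
*In particular, $\phi$ has no order greater than $P_d(m)$ on this system.*

*Proof* Write $K=P_d(m)$ and start from $G=0$. At step $s$, apply Lemma 6 to the current system, whose zero is $r^{s-1}$. Use $\eta=2^{-s}\eta_0$, where $\eta_0$ is small enough to keep $\sup\|BG'\|\le\frac14$ throughout. Take $R$ smaller than all the numbers $|w_{ij}^T(y-y_0)|$, where $y$ runs over the nodes of the earlier steps. All earlier answers are then preserved.

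Let $c_s$ be the resulting constant. Choose $\varepsilon_s$ so small that those numbers stay nonzero when the zero moves, that $c_s\varepsilon_s^K\ge2(2\varepsilon_s)^{K+1/s}$, and, for $s>1$, that
$$\varepsilon_s\le\min\{\varepsilon_{s-1}/2,\;c_{s-1}\varepsilon_{s-1}^K\}.$$
Take a starting point $x_s$ at distance $\varepsilon_s$ from $r^{s-1}$. The last assertion of Lemma 6 allows the construction to continue.

The perturbations are summable in every $C^k$ norm. Their sum defines a system (14) with zero $r=\lim r^s$, and $\|r-r^s\|\le\varepsilon_{s+1}/2$. On this system the method receives from $x_s$ the same answers as at step $s$. Hence $\varepsilon_s/2\le\|x_s-r\|\le2\varepsilon_s$ and
$$\|\phi(x_s)-r\|\ge c_s\varepsilon_s^K/2\ge(2\varepsilon_s)^{K+1/s}.\qquad\square$$

### 5.2 Efficiency comparison

By Theorems 3 and 5, for $n\ge n_0(d,m)$ the number $P_d(m)$ is exactly the supremum of the orders that methods without memory can guarantee on smooth systems of width $d$ with known directions, using $m$ values of $F$ and one $F'$. Table 1 lists some values.

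**Table 1** Orders obtained from $m$ values of $F$, one $F'$ and one LU factorization

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|---|
| Width 1 | 2 | 4 | **8** | 16 | 32 | 64 | 256 |
| Width 2 | 2 | 3 | **5** | 8 | 13 | 21 | 55 |
| Width 3 | 2 | 3 | **4** | 6 | 9 | 13 | 28 |
| Traub–Shamanskii, any smooth system | 2 | 3 | 4 | 5 | 6 | 7 | 9 |
| Scheme (1), any smooth system | – | – | 4 | – | – | – | – |

As in [7, 14], let $\mu_0$ and $\mu_1$ be the costs, in products, of one component of $F$ and one entry of $F'$. Our methods perform $P_d(m)-1$ solves with the factors of $J$. For fixed $d$ and $m$, node selection, model fitting and sweeps cost $O(n^2)$ per iteration. The total cost is therefore
$$C=mn\mu_0+n^2\mu_1+\tfrac13n^3+O(n^2).$$

For $m=3$ this differs from the cost of (1) only in the last term. Consider the efficiency index $p^{1/C}$ on systems of width one, with $\mu_0,\mu_1$ fixed and $n\to\infty$. The ratio of the logarithms of the guaranteed indices of $\phi_3$ and (1) tends to $\log8/\log4=3/2$. Against the order five stated in [14], the limit would still be $\log8/\log5\approx1.29$.

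The Traub–Shamanskii method reaches order $P_d(m)$ with the same number of solves as ours, but it needs $P_d(m)-1$ values of $F$ instead of $m$.

## 6 Test problems

Four of the five problems in [14, Sect. 6] have width one, as Table 2 shows. At their simple zeros, Theorem 2 gives order at least eight with the evaluations of (1). This is a consequence of the theorem; we report no machine computations.

**Table 2** Problems of [14] that have width one

| Problem | Nonlinear part | Linear form |
|---|---|---|
| 1 | $e^{x_2}-\cos x_2$ and $-\sin x_1$ | $x_2$ and $x_1$ |
| 3 | $a^2(u_{k+1}-u_{k-1})^2$ | $u_{k+1}-u_{k-1}$ |
| 4 | $-e^{-x_i}$ | $x_i$ |
| 5 | $-\cos(2x_i-\sum_jx_j)$ | $2x_i-\sum_jx_j$ |

The fourth-order term in (4) can escape numerical tests. In Problem 1 the product has the form $u\circ v=u_2v_2c$ for a fixed vector $c$, so the term vanishes. In Problems 4 and 5 the starting vectors used in [14] have equal components, and the iteration reduces to a scalar one.

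Every semilinear system $Ax+(g_i(x_i))_{i=1}^n=0$ also has width one. The discrete nonlinear diffusion equations $g_i(x_{i+1}-x_i)-g_{i-1}(x_i-x_{i-1})=b_i$ have width two, so Theorem 3 gives them the Fibonacci orders of Table 1.

## 7 Concluding remarks

The method of Sharma and Guha has order four on general systems. For systems of width $d$ with known directions, we have shown that the optimal dimension-independent order without memory, from $m$ function values and one Jacobian, is $P_d(m)$, and that one LU factorization suffices. With three function values this order is eight, five or four, according as $d=1$, $d=2$ or $d\ge3$.

Three questions remain open. For $d\ge2$, we do not know whether the logarithmic factor can be removed without a parameter that depends on $F$. Theorem 5 requires $n\ge n_0(d,m)$ and suitably general directions, so higher orders may be possible in small dimensions or for special directions. Finally, the behavior of the methods in floating-point arithmetic has not been studied.
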